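# Multiple Key-cast beyond Unit Rate: Tight Limits on Bounded-Size Information Inequalities and on Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple key-cast problem of Langberg and Effros, one source delivers pairwise independent keys to several terminal sets over an acyclic network with unit-capacity edges. Without secrecy constraints, they show that at unit rate linear codes meet the converse given by Shannon's inequalities. In general, the non-secure capacity lies between $h/2$ and $h$, where $h$ is the smallest source-to-terminal min-cut.

We show that for large $h$ each of the two tools can lose this entire factor of 2. For every $m\ge4$ and $\epsilon>0$, we construct a three-layer network with two terminal sets whose capacity is at most $(1/2+\epsilon)h$, while the linear programming bound that applies *all* information inequalities with at most $m$ terms to the source, edge and key variables is at least $(1-\epsilon)h$. In a second network, nonlinear codes achieve $(1-\epsilon)h$ and no vector-linear code exceeds $(1/2+\epsilon)h$. For $k$-wise independent keys, both worst-case gaps equal $k$. The examples persist under secrecy against a single node. With general wiretap sets, both gaps are unbounded, even for one key.

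## I. Introduction

Many communication tasks begin by giving each group of users a common random key. Langberg and Effros [1], [2] study how to do so over noiseless networks. In their *multiple key-cast* problem [1], a single source serves several terminal sets. Each set must agree on a key, and the keys of different sets must be pairwise independent.

For the non-secure case, [1] characterizes the acyclic networks that support unit rate. The converse uses only Shannon's inequalities, and the matching scheme is linear. Extending the analysis to general edge capacities, or equivalently to other rates, is left open there. Subsequent work treats stronger adversaries under vertex-connectivity assumptions [3], [4].

At general rates there is a simple approximation. If the smallest source-to-terminal min-cut is $h$, then no key rate exceeds $h$. Rate $h/2$ is achieved by multicasting two messages and letting each terminal set compute its own linear combination of them, as remarked in [1] for $h=1$. We ask whether the two tools that settle unit rate can improve on this factor of 2 in the worst case. We show that neither can. For converses, this remains true after adding any finite list of non-Shannon inequalities.

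Both tools are known to be imperfect in network coding. Dougherty, Freiling and Zeger give gaps of at least $11/10$ for linear codes [5] and for Shannon's inequalities [6]. Blasiak, Kleinberg and Lubetzky [7] amplify the first gap to a fixed positive power of the number of messages. The reductions of [8], [9] show that two sessions are already as hard as the general problem, but they preserve exact feasibility and not ratios of rates. No finite list of inequalities describes the entropy cone [10], and inequalities in boundedly many variables cannot give superpolynomial lower bounds in secret sharing [11]. To our knowledge, these works leave open whether a fixed finite list could approximate the capacity better than the cut-set bound does. We determine both worst-case ratios exactly, with a single source and as few as two keys.

Our examples come from a structure we call a *ladder*. It is a sequence of distributions on edge sets along which average entropy can hardly increase. Nevertheless, each distribution is singled out by a rank function that is full on it and almost zero on the others. We obtain ladders by amplifying a small violation of one inequality.

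Several ingredients are borrowed. Amplification by products, and the characteristic-dependent inequalities we use, come from [7]. Our starting information inequality combines the chain in Kinser's inequality [12] with the copy argument of [13], [14]. We hide its violation from short inequalities by the relaxation idea of Mayhew, Newman and Whittle [15]. The main obstacle is that non-representable matroids need not have tensor products [16]. We build a substitute on Otto's locally acyclic hypergraph covers [17], using a predimension in the style of Hrushovski [18].

Section II gives the model. Sections III and IV treat the non-secure and secure cases. Section V constructs the ladders, with the technical proofs in the Appendix.

## II. Model

We use the model of [1] with a general independence parameter $k\ge2$. The case $k=2$ is exactly that of [1]. Write $[\ell]=\{1,\dots,\ell\}$.

**• Instances:** An instance $\mathcal I=(G,s,\{D_i\}_{i=1}^\ell,\{\mathcal B_i\}_{i=1}^\ell)$ consists of an acyclic directed graph with unit-capacity edges, a source $s$, disjoint terminal sets $D_i$, and families $\mathcal B_i$ of edge sets. The source has an unlimited supply $M$ of uniform bits, and no other node has randomness. The instance is *non-secure* if every $\mathcal B_i$ is empty. We write $h(\mathcal I)$ for the smallest min-cut between $s$ and a terminal.

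**• Key codes:** At blocklength $n$, each edge $e$ carries an $n$-bit message $X_e$ computed from the information at its tail. A code has rate $R$ if there are uniform keys $K_1,\dots,K_\ell$, each of entropy $Rn$, such that:

- every terminal in $D_i$ decodes $K_i$ without error;
- any $k$ or fewer keys are mutually independent;
- $I(K_i;X_\beta)=0$ for all $\beta\in\mathcal B_i$.

The capacity $\mathbf R(\mathcal I)$ is the supremum of the achievable rates.

**Definition 2.1 (Linear capacity).** In a *linear code*, the source holds a uniform vector over a finite field $\mathbb F_q$, each edge carries $n$ symbols that are linear functions of the information at its tail, and entropy is measured in base $q$. Keys and decoders may be nonlinear. $\mathbf R_{\rm lin}(\mathcal I)$ is the supremum of the rates over all $q$ and $n$.

An *information inequality* is an inequality $\sum_S\lambda_SH(Z_S)\ge0$ valid for all tuples $Z$ of finite random variables. Its *terms* are the sets $S$ with $\lambda_S\ne0$.

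**Definition 2.2 (The $m$-term bound).** For $m\ge4$, $\mathbf R_m(\mathcal I)$ is the supremum of all $R$ for which some set function $\varphi$ on $\{M\}\cup\{X_e\}_e\cup\{K_i\}_i$, with $\varphi(\emptyset)=0$, satisfies the following.

- $\varphi(X_e)\le1$ for each edge $e$.
- Adding $X_e$ to the inputs of its tail does not change $\varphi$, where the input of $s$ is $M$. Neither does adding $K_i$ to the inputs of a terminal in $D_i$.
- $\varphi(K_J)=|J|R$ for $|J|\le k$, and $\varphi(K_i,X_\beta)=R+\varphi(X_\beta)$ for $\beta\in\mathcal B_i$.
- Every information inequality with at most $m$ terms holds for $\varphi$.

The normalized entropies of a code, with $M$ replaced by the messages leaving $s$, show that $\mathbf R\le\mathbf R_m$. Shannon's basic inequalities have at most four terms. An inequality in $r$ variables has at most $2^r$ terms, even after substituting tuples for its variables and conditioning on a further tuple. So any finite list of inequalities, applied in this way to the variables of the network, gives a bound no better than $\mathbf R_m$ for some fixed $m$.

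**• Three-layer instances:** All our examples have the following form. For each $x$ in a finite set $P$ there is a relay with a single incoming edge, which comes from $s$ and carries $X_x$. A terminal is specified by a set $A\subseteq P$ of size $h$, and has one edge from each relay in $A$. Thus $h(\mathcal I)=h$, and the terminal's view is a function of $X_A$.

## III. Results

### A. Non-secure case

Every non-secure instance with $h=h(\mathcal I)$ satisfies
$$h/k\le\mathbf R\le\mathbf R_m\le h,\qquad h/k\le\mathbf R_{\rm lin}\le h.\tag{1}$$
The upper bounds are the cut-set bound, which follows from Shannon's inequalities. For the lower bounds, linearly multicast [19] the coefficients of a random polynomial of degree less than $k$ over a large field of characteristic 2. The keys are its values at distinct points.

**Theorem 3.1 (Limits of bounded-size inequalities).** For all $k\ge2$, $m\ge4$ and $\epsilon>0$, there is a non-secure three-layer instance with $k$ terminal sets such that
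$$\mathbf R_m(\mathcal I)\ge(1-\epsilon)\,h(\mathcal I)\quad\text{and}\quad\mathbf R(\mathcal I)\le(1/k+\epsilon)\,h(\mathcal I).$$

**Theorem 3.2 (Limits of linear codes).** For all $k\ge2$ and $\epsilon>0$, there is a non-secure three-layer instance with $k$ terminal sets such that
$$\mathbf R(\mathcal I)\ge(1-\epsilon)\,h(\mathcal I)\quad\text{and}\quad\mathbf R_{\rm lin}(\mathcal I)\le(1/k+\epsilon)\,h(\mathcal I).$$

By (1), the suprema of $\mathbf R_m/\mathbf R$ and $\mathbf R/\mathbf R_{\rm lin}$ over non-secure instances with $h\ge1$ are therefore exactly $k$.

### B. Ladders

Fix a prime $p$, and let $\mathbb F$ be the algebraic closure of $\mathbb F_p$. A set function $g$ on a finite set $P$ is *linear* (in characteristic $p$) if
$$g(S)=\tfrac1n\dim\sum_{x\in S}V_x$$
for some positive integer $n$ and subspaces $V_x$ of a finite-dimensional $\mathbb F$-space. These subspaces are defined over a finite subfield, so $g$ is a multiple of an entropy function.

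**Definition 3.1 ($m$-linear functions).** Let $m\ge4$. A set function $g$ is *$m$-linear* if, for any sets $S_1,\dots,S_m$, some linear function $\tilde g$ satisfies $\tilde g\ge g$ everywhere and $\tilde g(S_i)=g(S_i)$ for all $i$. By *$\infty$-linear* we mean linear.

An $m$-linear function takes rational values and satisfies every information inequality with at most $m$ terms. In particular it is a polymatroid: it is monotone, submodular and zero on $\emptyset$. A *rank function* is a polymatroid whose singletons have value at most 1.

The requirement $\tilde g\ge g$ is what lets $m$-linearity survive operations defined by a minimum. The next lemma is proved in Appendix A.

**Lemma 3.1.** For $4\le m\le\infty$, the $m$-linear functions are closed under:

- sums and nonnegative rational multiples;
- *pullbacks* $S\mapsto g(\bigcup_{x\in S}T_x)$, for arbitrary sets $T_x$;
- *truncations* $\min\{\rho,g\}$, for rational $\rho\ge0$;
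- *caps* $S\mapsto\min_{T\subseteq S\cap P_0}\,[g(S\setminus T)+|T|]$, for a subset $P_0$ of the ground set (by default, the whole set).

Let $\mathcal H$ be the class of rank functions $g(S)=H(X_S\mid U)/n$ with $n>0$ real. Let $\mathcal L_{\rm even}$ and $\mathcal L_{\rm odd}$ be the subclasses in which $U$ and all $X_x$ are linear functions of a uniform vector over a finite field of even or odd characteristic, respectively. Below, $\mathcal C$ denotes one of these three classes. For any set $Z$ and any sets $T_x$ of size at most $r$,
$$g\in\mathcal C\ \Longrightarrow\ \Big(S\mapsto\tfrac1r\big[g\big(Z\cup\textstyle\bigcup_{x\in S}T_x\big)-g(Z)\big]\Big)\in\mathcal C.\tag{2}$$

For a distribution $\mu$ on sets, write $g(\mu)=\mathbb E_{S\sim\mu}\,g(S)$. Write $S\in\mu$ when $S$ is in the support of $\mu$.

**Definition 3.2 (Ladders).** A *ladder* of width $h$ is a finite set $P$ with distributions $\mu_1,\dots,\mu_k$, its *rungs*, on the $h$-subsets of $P$.

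- It is *$\delta$-descending for $\mathcal C$* if $g(\mu_{i+1})\le g(\mu_i)+\delta h$ for all $i<k$ and all $g\in\mathcal C$ on $P$.
- It is *$\delta$-separated* by rank functions $g_1,\dots,g_k$ if $g_i(S)=h$ for $S\in\mu_i$, and $g_i(S)\le\delta h$ for $S\in\mu_j$ with $j\ne i$.

**Theorem 3.3 (Existence of ladders).** Let $k\ge2$ and $\delta>0$. In each of the following cases there is a $k$-rung ladder that is $\delta$-descending for $\mathcal C$ and $\delta$-separated:

1. $\mathcal C=\mathcal H$, with $m$-linear separators, for any given finite $m\ge4$ and prime $p$;
2. $\mathcal C=\mathcal L_{\rm odd}$, with separators linear in characteristic 2;
3. $\mathcal C=\mathcal L_{\rm even}$, with separators linear in characteristic 3.

The proof is in Section V. The width may be multiplied by any positive integer $r$: replace each set $S$ by $S\times[r]$, use (2), and take direct sums of the separators.

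### C. Proof of Theorems 3.1 and 3.2

We first turn separators into solutions. In a three-layer instance each edge is incident to exactly one relay. Let $P(\beta)$ be the set of relays incident to an edge set $\beta$.

**Lemma 3.2.** Let $g_1,\dots,g_\ell$ be $m$-linear rank functions on $P$, and let $\rho\ge\sigma\ge0$ be rational. Suppose that
$$g_i(A)-\sum_{j\ne i}g_j(A)\ge\rho\quad\text{and}\quad g_i(P(\beta))\le\sigma$$
for every terminal $A$ in $D_i$ and every $\beta\in\mathcal B_i$.

If $m$ is finite, then $\mathbf R_m\ge\rho-\sigma$. If $m=\infty$, there is a linear code of rate $\rho-\sigma$ with mutually independent keys, in which $K_i$ is independent of $(X_\beta,(K_j)_{j\ne i})$ for each $\beta\in\mathcal B_i$.

*Proof.* Put $R=\rho-\sigma$. On $P\cup\{K_1,\dots,K_\ell\}$ define
$$f(S)=\sum_i\min\{\rho,\ g_i(S\cap P)+R\cdot\mathbf 1[K_i\in S]\},$$
and let $\varphi$ be the cap of $f$ on $P$. By Lemma 3.1, $\varphi$ is $m$-linear. Clearly $\varphi(x)\le1$ for $x\in P$, and $\varphi(K_J)=|J|R$ for all $J$.

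For secrecy, suppose that $K_i\notin S$ and $S\cap P\subseteq P(\beta)$ with $\beta\in\mathcal B_i$. Adding $K_i$ to any subset of $S$ raises $f$ by exactly $R$. Hence $\varphi(S\cup K_i)=\varphi(S)+R$.

For decoding, let $A$ be a terminal in $D_i$ and let $T\subseteq A$. If $g_i(A\setminus T)\ge\rho$, then adding $K_i$ to $A\setminus T$ leaves $f$ unchanged, so $f(A\setminus T)+|T|\ge\varphi(A\cup K_i)$. Otherwise,
$$f(A\setminus T)+|T|\ge g_i(A\setminus T)+|T|\ge g_i(A)\ge\rho+\sum_{j\ne i}g_j(A)\ge\varphi(A\cup K_i).$$
Minimizing over $T$ gives $\varphi(A)=\varphi(A\cup K_i)$.

Finally, pull $\varphi$ back by sending each edge to its relay and $M$ to the whole ground set. The result satisfies Definition 2.2. If $m=\infty$, read the subspaces representing $\varphi$ as spaces of linear forms in a uniform vector over a finite subfield. They are the edge messages and keys of the required code. ∎

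Assume $\epsilon<1$, and fix a positive rational $\delta\le\epsilon/k$. Given a ladder from Theorem 3.3, form the three-layer instance in which $D_i$ has one terminal for each $A\in\mu_i$. Lemma 3.2 applies with $\rho=(1-(k-1)\delta)h$ and $\sigma=0$.

**• The converse.** Consider a code of rate $R$. If $\mathcal C=\mathcal H$, the code is arbitrary and we put $U_i=K_i$.

In the other two cases, assume that the code is linear over a field of the parity named by $\mathcal C$. Let $U_i$ consist of the linear forms that lie in the span of $X_A$ for every $A\in\mu_i$. As a function of the source vector, $K_i$ is invariant under translation by each $\ker X_A$. It is therefore invariant under their sum, which is $\ker U_i$.

In all cases, then, $K_i$ is a function of $U_i$, and $U_i$ is a function of $X_A$ for each $A\in\mu_i$. Moreover, $S\mapsto H(X_S\mid U_{\le i})/n$ belongs to $\mathcal C$. Put
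$$G_i(U)=\tfrac1n\,\mathbb E_{A\sim\mu_i}H(X_A\mid U).$$
The chain rule and the descending property give
$$G_i(U_{<i})=\tfrac1nH(U_i\mid U_{<i})+G_i(U_{\le i}),\qquad G_i(U_{\le i})\ge G_{i+1}(U_{\le i})-\delta h,$$
the latter for $i<k$. Combining these,
$$h\ge G_1(\emptyset)\ge\tfrac1nH(U_1,\dots,U_k)-k\delta h\ge kR-k\delta h.$$
Thus $R\le(1/k+\delta)h$. With case 1 of Theorem 3.3 and Lemma 3.2, this proves Theorem 3.1.

**• Combining two characteristics.** For Theorem 3.2, take ladders from cases 2 and 3 with a common width $h$. Join their instances at the source, and merge terminal sets with the same index. Every linear code is subject to the converse in one of the two halves, so $\mathbf R_{\rm lin}\le(1/k+\delta)h$.

By Lemma 3.2, each half has a linear code of rate $\rho$ over its own field. Repeat each code as often as its edge messages fit in $n$ bits. Each key alphabet then has size at least $2^{\rho n-O(1)}$. Let the keys be disjoint blocks of $\rho n-O(1)$ source bits, embedded injectively in these alphabets. In each half, the source encodes a vector that produces the embedded key values. Such a vector exists because the keys of the linear code are mutually independent. Every terminal decodes its key, so $\mathbf R\ge\rho\ge(1-\epsilon)h$. ∎

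**Remark 3.1.** The function $\varphi$ in the proof of Theorem 3.1 is $m$-linear. The theorem therefore still holds if Definition 2.2 also imposes all linear rank inequalities with at most $m$ terms, including those that fail for general entropies.

## IV. Secure case

The secure setting of [1] hides each key from every single node other than the source and the key's own terminals.

**Theorem 4.1 (Single-node secrecy).** Theorems 3.1 and 3.2 remain true when the instances are required to have $\mathcal B_i=\{{\rm In}(v):v\notin D_i\cup\{s\}\}$, where ${\rm In}(v)$ is the set of edges entering $v$.

For general wiretap sets, no constant bounds either gap.

**Theorem 4.2 (General wiretap sets).** For all $m\ge4$ and $\epsilon>0$, there are three-layer instances $\mathcal I$ and $\mathcal I'$, each with one terminal set and a family of wiretap sets, such that
$$\mathbf R_m(\mathcal I)\ge(1-\epsilon)h(\mathcal I),\qquad\mathbf R(\mathcal I)\le\epsilon h(\mathcal I),$$
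$$\mathbf R(\mathcal I')\ge(1-\epsilon)h(\mathcal I'),\qquad\mathbf R_{\rm lin}(\mathcal I')\le\epsilon h(\mathcal I').$$

The nonlinear codes in this section use exactly uniform ternary symbols. The source obtains them from its unlimited supply of bits by rejection sampling. No other result needs this convention.

### A. Proof of Theorem 4.1

Use the same instances, with the width enlarged so that $\delta h\ge1$. Secrecy constraints cannot raise a capacity, so the converses stand. For $\beta\in\mathcal B_i$, the set $P(\beta)$ is a singleton or belongs to a rung other than $\mu_i$. Lemma 3.2 thus applies with $\sigma=\delta h$ and gives rate $(1-k\delta)h$.

When combining two characteristics, the source now draws each half's vector uniformly among those that produce the embedded keys. Each wiretap set lies within one half. By the last assertion of Lemma 3.2, the law of $X_\beta$ given all the keys does not depend on $K_i$. Since the keys are independent, $K_i$ is perfectly secret. ∎

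### B. Proof of Theorem 4.2

Assume $\epsilon<1$. Fix an integer $r\ge2/\epsilon$ and a positive rational $\delta\le\epsilon/(4r)$. Take a ladder with $2r$ rungs from Theorem 3.3. Each set in an odd rung defines a terminal. Each set $B$ in an even rung defines the wiretap set consisting of the edges from $s$ to $B$.

The cap of $\sum_{i\text{ odd}}g_i$ is a rank function. It equals $h$ on the odd rungs and is at most $r\delta h$ on the even rungs. Lemma 3.2 with $\ell=1$ gives rate $(1-r\delta)h$.

For the converse, let $K$ be the key, and define $U$ as in Section III-C using all the terminals. A terminal determines $U$, whereas a wiretapped set satisfies $H(U\mid X_B)\ge H(K\mid X_B)=Rn$. So for odd $i$,
$$G_i(\emptyset)-G_i(U)=\tfrac1nH(U),\qquad G_{i+1}(\emptyset)-G_{i+1}(U)\le\tfrac1nH(U)-R.$$
Subtracting and using the descending property,
$$G_i(\emptyset)-G_{i+1}(\emptyset)\ge R+G_i(U)-G_{i+1}(U)\ge R-\delta h.$$
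For even $i<2r$, we have $G_i(\emptyset)-G_{i+1}(\emptyset)\ge-\delta h$. Summing over $i$ gives $h\ge rR-2r\delta h$, so $R\le\epsilon h$.

Case 1 of Theorem 3.3 yields $\mathcal I$. Joining cases 2 and 3 as in the proof of Theorem 4.1 yields $\mathcal I'$. ∎

## V. Construction of ladders

A linear functional $\Lambda(g)=\sum_S\lambda_Sg(S)$ is *balanced* if $\sum_S\lambda_S|S|=0$. The following three lemmas are proved in Appendices B, C and D. In cases 2 and 3 of Theorem 3.3 we take $m=\infty$.

**Lemma 5.1 (A violated inequality).** In each case of Theorem 3.3, there are a balanced $\Lambda$ that is nonnegative on $\mathcal C$ and an $m$-linear rank function $g^+$, in the stated characteristic, with $\Lambda(g^+)<0$.

**Lemma 5.2 (Two rungs).** Given such $\Lambda$ and $g^+$, there is a constant $0<\xi<1$ with the following property. For every $\eta>0$, some two-rung ladder is $\eta$-descending for $\mathcal C$ and $\xi$-separated by a linear $g_1$ and an $m$-linear $g_2$.

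The constant $\xi$ does not depend on $\eta$, so we can reduce it by taking products. Linear rank functions $g,g'$ have a product $g\otimes g'$, represented by the subspaces $V_x\otimes V'_y$. It is a linear rank function with value $g(A)g'(A')$ on $A\times A'$. The next lemma provides a substitute for $m$-linear functions.

**Lemma 5.3 (Products).** Let $4\le m\le\infty$, and let $0<\theta\le1$ be rational. Let $(P;\mu_1,\dots,\mu_k)$ and $(P';\nu_1,\nu_2)$ be ladders of widths $h$ and $h'$ that are $\eta$-descending and $\eta'$-descending for $\mathcal C$, respectively. Let $g'$ be an $m$-linear rank function on $P'$ with $g'(B)=h'$ for all $B\in\nu_2$.

Then there are a ladder $(\hat P;\lambda_0,\dots,\lambda_k)$ of width $hh'$ and a map $\pi:\hat P\to P\times P'$ with the following properties.

(a) The map $\pi$ sends each $S\in\lambda_0$ bijectively onto some $A\times A'$ with $A\in\mu_1$, $A'\in\nu_1$. For $i\ge1$, it sends each $S\in\lambda_i$ bijectively onto some $A\times B$ with $A\in\mu_i$, $B\in\nu_2$.

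(b) Every $f\in\mathcal C$ on $\hat P$ satisfies $f(\lambda_1)\le f(\lambda_0)+(\eta'+\theta)hh'$, and $f(\lambda_{i+1})\le f(\lambda_i)+\eta hh'$ for $1\le i<k$.

(c) For each $m$-linear rank function $g$ on $P$, there is an $m$-linear rank function $\hat g$ on $\hat P$ such that, in the notation of (a),
$$\hat g(S)=g(A)h'\quad(S\in\lambda_i,\ i\ge1),\qquad\hat g(S)\le g(A)g'(A')+\theta hh'\quad(S\in\lambda_0).$$

*Proof of Theorem 3.3.* We may assume that $\delta<1$ is rational.

**• Sharpening the separation.** Take the ladder of Lemma 5.2 for a small rational $\eta$, with separators $g_1',g_2'$. We claim that for each $t\ge1$ there is a two-rung ladder that is $2t\eta$-descending and $(\xi^t+t\eta)$-separated, with $g_1$ linear and $g_2$ $m$-linear. The case $t=1$ is immediate.

Given the ladder for $t$, multiply it by the initial ladder using Lemma 5.3, with $g'=g_2'$ and $\theta=\eta$. Keep only the rungs $\lambda_0$ and $\lambda_2$. By (b), the result is $(2t+2)\eta$-descending. As separators take the pullback of $g_1\otimes g_1'$ along $\pi$, which is linear, and $\hat g_2$. By (a) and (c), each equals $hh'$ on its own rung and is at most $(\xi(\xi^t+t\eta)+\eta)hh'$ on the other. This proves the claim.

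Choose $t$ large and then $\eta$ small. We obtain a two-rung ladder that is $\delta/2$-descending and $\delta/2$-separated. Rename its separators $g_1',g_2'$.

**• Adding rungs.** Suppose we have a $\delta$-descending ladder with $k$ rungs that is $\delta$-separated by $m$-linear $g_1,\dots,g_k$. Multiply it by the sharpened ladder, with $g'=g_2'$ and $\theta=\delta/2$. By (b), the resulting ladder with $k+1$ rungs is $\delta$-descending.

For the rung $\lambda_0$, use the pullback of $|\cdot|\otimes g_1'$. It equals $hh'$ on $\lambda_0$ and is at most $\delta hh'/2$ on the other rungs. For $\lambda_i$ with $i\ge1$, use $\hat g_i$. By (c), it equals $hh'$ on $\lambda_i$ and is at most $\delta hh'$ on every other rung. Induction on $k$ completes the proof. ∎

## VI. Concluding remarks

In the non-secure model of [1], linear codes and Shannon's inequalities agree on which networks support unit rate. At general rates, linear codes can lose a factor arbitrarily close to 2, and so can every bound $\mathbf R_m$. In the worst case they do no better than plain multicast and the cut-set bound.

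Our networks are large, and $h$ depends on $k$, $\epsilon$ and $m$. We do not determine the gaps for a fixed small $h$. Definition 2.2 also excludes linear programs that introduce auxiliary random variables. Indeed, the inequality behind our converse is proved with one copy variable. It would be interesting to know whether such programs, or any efficient algorithm, can guarantee a factor below 2.

## Appendix

### A. Generic constructions and proof of Lemma 3.1

A *generic* choice is one from a suitable nonempty Zariski-open set. Since $\mathbb F$ is infinite, finitely many generic conditions can be met at once. Write $V_S=\sum_{x\in S}V_x$.

We use Lovász's form of the matroid intersection theorem [20]: a generic matrix in the span of rank-one matrices $u_i\otimes w_i$ has rank
$$\min_J\,[\dim\langle u_i:i\in J\rangle+\dim\langle w_i:i\notin J\rangle].$$
Consequently, for subspaces $V_y\subseteq V$ and $W_y\subseteq W$ indexed by $y\in I$, a generic $T\in\sum_yV_y\otimes W_y$ satisfies
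$$\operatorname{rank}T=\min_{Y\subseteq I}\,[\dim V_Y+\dim W_{I\setminus Y}].\tag{3}$$
To see this, span each $V_y\otimes W_y$ by products of basis vectors. For any $J$ and $y$, either every basis vector of $V_y$ occurs in a product inside $J$, or every basis vector of $W_y$ occurs in a product outside $J$. So the two minima agree.

*Proof of Lemma 3.1.* First let $m=\infty$. Sums and rational multiples are represented by direct sums, after clearing denominators. Pullbacks are represented by sums of subspaces, and truncations by a generic linear map to a space of dimension $\rho n$.

For the cap, replace each $V_x$ with $x\in P_0$ by the span of $n$ generic vectors from it. To compute the rank of $S$, apply (3) modulo $V_{S\setminus P_0}$, with $I=S\cap P_0$ and independent $n$-dimensional spaces $W_x$. This gives the cap formula.

Now let $m$ be finite. Every operation is monotone in its input functions. Its value on a set is determined by one value of each input, once a minimizer is fixed in the case of a cap. Given $m$ sets, choose linear majorants of the inputs that are exact on the corresponding $m$ sets, and apply the operation to them. The result is a linear majorant that is exact on the given sets. ∎

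**Claim A.1.** If $a$ is linear on $P\sqcup I$ and $b$ is linear on $I$, then $c-c(\emptyset)$ is linear on $P$, where
$$c(S)=\min_{Y\subseteq I}\,[a(S\cup Y)+b(I\setminus Y)].$$

*Proof.* Clear denominators, and represent $a$ by subspaces $V_x\subseteq V$ and $b$ by subspaces $W_y\subseteq W$. View a generic $T\in\sum_{y\in I}V_y\otimes W_y$ as a map $W^*\to V$. Applying (3) in $V/V_S$ gives $\dim(V_S+\operatorname{im}T)=c(S)$ for every $S\subseteq P$. So the images of the $V_x$ in $V/\operatorname{im}T$ represent $c-c(\emptyset)$. ∎

**Claim A.2.** If $g$ is a linear rank function on $I$, there is a linear $b$ with $|Y|-g(Y)=b(I)-b(I\setminus Y)$ for all $Y\subseteq I$.

*Proof.* Write $g(Y)=\frac1n\dim V_Y$, and choose a list of $n$ vectors spanning each $V_y$. Let $C\subseteq(\mathbb F^n)^I$ be the space of linear relations among all these vectors. Let $nb(Y)$ be the dimension of the projection of $C$ to the blocks in $Y$. Then $b$ is linear. The relations supported on $Y$ form a space of dimension $n(|Y|-g(Y))$, and this space is the kernel of the projection to $I\setminus Y$. ∎

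### B. Proof of Lemma 5.1

**• Case 1: the inequality.** Let $t=m+3$. We show that any random variables $a,b,d,c_1,\dots,c_t$ satisfy
$$\begin{aligned}I(d;a,b)\le{}&(t+1)I(d;b\mid a)+2I(d;a\mid b)+2I(a;b\mid c_1)\\&+\sum_{i=1}^{t-2}I(a;c_i\mid c_{i+1})+I(c_1;c_{t-1}\mid c_t)+I(a;c_t).\end{aligned}\tag{4}$$
No term contains both $d$ and some $c_i$. We may therefore assume that $d$ is conditionally independent of $(c_1,\dots,c_t)$ given $(a,b)$. For a tuple $x$ of variables other than $d$, put
$$u(x)=H(d\mid x)-H(d\mid a,b)\ge0.$$
Submodularity gives
$$H(d\mid w)+H(d\mid x,y,w)\le H(d\mid x,w)+H(d\mid y,w)+I(x;y\mid w),$$
and hence $u(w)\le u(x)+u(y)+I(x;y\mid w)$.

Apply this with $(x,y,w)$ equal to $(a,b,c_1)$, then $(a,c_i,c_{i+1})$ for $i\le t-2$, then $(c_1,c_{t-1},c_t)$, and finally $(a,c_t,\emptyset)$. Since $u(a)=I(d;b\mid a)$, $u(b)=I(d;a\mid b)$ and $u(\emptyset)=I(d;a,b)$, we obtain (4).

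Let $\Lambda$ be the right side of (4) minus the left side. It is balanced, as is every conditional mutual information between disjoint tuples. Averaging over the conditioning variable shows that $\Lambda\ge0$ on $\mathcal H$.

**• Case 1: the violation.** Fix distinct hyperplanes $\Pi,\Pi'$ of $\mathbb F^6$ and an index $j$ with $2\le j\le t-1$. Choose generic vectors $v_0,\dots,v_j\in\Pi$ and $v_{j+1},\dots,v_t\in\Pi'$, and put $v_{t+1}=v_1$. Define
$$L_a=\Pi\cap\Pi',\qquad L_b=\langle v_0,v_1,v_2\rangle,\qquad L_{c_i}=\langle v_i,v_{i+1}\rangle,$$
and let $L_d$ be a generic 3-dimensional subspace of $\Pi$. The function
$$g_j(S)=6-\dim\bigcap_{x\in S}L_x$$
is linear, since it is represented by the annihilators of the $L_x$. Any five of $v_0,\dots,v_t$ are independent, and none lies in $L_a$. We compute $g_j$ on all nonempty sets.

- Suppose $S\subseteq\{a,b,d\}$. General position in $\Pi$ gives the values $2,3,3,4,4,5,6$ on $a,b,d,ab,ad,bd,abd$.
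- Suppose $S$ contains $d$ and some $c_i$. Since $\dim(L_{c_i}\cap\Pi)\le2$, we have $L_{c_i}\cap L_d=0$, and $g_j(S)=6$.
- Suppose $S$ contains some $c_i$ but neither $a$ nor $d$. The intersection is spanned by the listed generators common to all members of $S$. It has dimension 2 only for $S=\{c_i\}$ and $S=\{b,c_1\}$.
- Suppose $a$ is added to a set of the previous kind. The intersection becomes zero unless it was $L_{c_i}$. The space $L_{c_i}\cap L_a$ has dimension 1 for $i\notin\{j,t\}$, where both generators lie in the same hyperplane. It is zero for $i\in\{j,t\}$.

Hence there is a function $g$, independent of $j$, such that $g_j=g$ except on $\{a,c_j\}$, where $g=5$ and $g_j=6$. There are $m+1$ choices of $j$, so any list of $m$ sets omits some $\{a,c_j\}$. Thus $g$ is $m$-linear.

For $g$, the left side of (4) is $3+4-6=1$. The six kinds of terms on the right are, in order,
$$4+4-6-2,\quad5+4-6-3,\quad5+4-5-4,\quad5+5-6-4,\quad5+5-6-4,\quad2+4-6.$$
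All are zero. So $g^+=g/4$ is the required rank function.

**• Cases 2 and 3.** We use the following result of [7, Section 6]. There is a homogeneous linear inequality on the dimensions of sums of seven subspaces that holds over fields of odd characteristic and is violated by the Fano matroid. There is another that holds in characteristic 2 and is violated by the non-Fano matroid. These matroids are representable over $\mathbb F_2$ and $\mathbb F_3$, respectively.

To balance such an inequality $\Lambda_0\ge0$, put $\Lambda(g)=\Lambda_0(g^\circ)$, where
$$g^\circ(S)=g(S)-\sum_{x\in S}\big(g(P)-g(P\setminus x)\big).$$
If the subspaces $V_x$ represent $g$, then the subspaces $V_x\cap V_{P\setminus x}$ represent $g^\circ$, because every linear relation among the $V_x$ already lies in these intersections. So $\Lambda$ remains valid in the same characteristic. It is balanced because $|\cdot|^\circ=0$. Neither matroid has a coloop, so both satisfy $g^\circ=g$ and still give violations. ∎

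### C. Proof of Lemma 5.2

Choose the coefficient of $g(\emptyset)$ so that the coefficients of $\Lambda$ sum to zero. After scaling, $\Lambda(g)=g(\alpha)-g(\beta)$ for distributions $\alpha,\beta$ on subsets of a set $P_0$. By balance, they have the same mean set size $\bar s$. Since $\Lambda\ne0$, we have $\bar s>0$.

The functions $S\mapsto\mathbf 1[S\cap T\ne\emptyset]$ are linear over every field, and they span all set functions that vanish on $\emptyset$. The functional $\Lambda$ is nonnegative on each of them, so it is positive on one, say $g^-$. Put
$$\gamma=\min\{\Lambda(g^-),-\Lambda(g^+)\}\in(0,\bar s],\qquad\xi=1-\frac{\gamma}{2\bar s}.$$

Let $t$ be large, $P=P_0\times[t]$ and $h=\lceil\bar st\rceil$. Let $\alpha^t$ and $\beta^t$ choose a subset of each copy of $P_0$ independently. Change the copies from $\alpha$ to $\beta$ one at a time, applying (2) with $Z$ the set chosen in the other copies. This gives
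$$g(\beta^t)\le g(\alpha^t)\qquad\text{for all }g\in\mathcal C.\tag{5}$$

Let $g_t^\pm$ be the direct sum of $t$ copies of $g^\pm$. Call a sample $S$ from $\alpha^t$ or $\beta^t$ *typical* if $|S|$, $g_t^+(S)$ and $g_t^-(S)$ are all within $t^{2/3}$ of their means. By Chebyshev's inequality this has probability $1-O(t^{-1/3})$.

For each $S$, fix an $h$-set $S^*$ that contains $S$ or is contained in it. Let $\mu_1$ and $\mu_2$ be the laws of $S^*$ under $\alpha^t$ and $\beta^t$, conditioned on typicality. Adding or removing an element changes a rank function by at most 1. So, uniformly over rank functions $g$,
$$g(\mu_1)=g(\alpha^t)+O(t^{2/3}),\qquad g(\mu_2)=g(\beta^t)+O(t^{2/3}).$$
By (5), the ladder is $\eta$-descending for large $t$.

Every value of $g_t^+$ on the support of $\mu_2$ exceeds every value on the support of $\mu_1$ by at least $\gamma t-O(t^{2/3})$. Put
$$c=h-\min_{S\in\mu_2}g_t^+(S),\qquad g_2(S)=\min\{|S|,\ g_t^+(S)+c\}.$$
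This is the cap of $g_t^++c\cdot\mathbf 1[S\ne\emptyset]$, so it is an $m$-linear rank function. It equals $h$ on $\mu_2$. On $\mu_1$ it is at most $h-\gamma t+O(t^{2/3})$, which is at most $\xi h$ for large $t$. The same construction with $g^-$, and with the rungs exchanged, gives a linear $g_1$. ∎

### D. Proof of Lemma 5.3

If $m=\infty$, take $\hat P=P\times P'$, let each rung choose its two factors independently, and put $\hat g=g\otimes g'$. Property (b) follows from (2) by fixing one factor. From now on $m$ is finite.

**• A locally acyclic hypergraph.** A hypergraph is *acyclic* if its hyperedges can be arranged as the nodes of a tree so that those containing any given vertex form a subtree. See [21] for equivalent definitions.

A *cover* of a hypergraph is a hypergraph with a vertex map $\psi$ onto the original one that has two properties. First, $\psi$ sends each hyperedge bijectively onto a hyperedge. Second, if $\hat e$ lies over $e$ and $e'$ is any hyperedge, then some $\hat e'$ over $e'$ satisfies $\psi(\hat e\cap\hat e')=e\cap e'$.

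Otto's theorem [17] states that, for every $N'$, every finite hypergraph has a finite cover in which each set of at most $N'$ vertices induces an acyclic hypergraph. The induced hyperedges are the intersections of the hyperedges with that set.

Let $B_1,\dots,B_r$ be the support of $\nu_2$. Put $N=\lceil hh'/\theta\rceil$, and choose an integer $t\ge|\operatorname{supp}\mu_1|/\theta^2$. Apply Otto's theorem with $N'=rmN$ to the complete $r$-partite $r$-uniform hypergraph with parts of size $t$. Let $\Omega$ be the set of hyperedges of the cover, each written as $\omega=(\omega_1,\dots,\omega_r)$ with $\omega_j$ over part $j$. Then:

(Ω1) For each $\omega$ and $j$, at least $t$ members of $\Omega$ agree with $\omega$ outside coordinate $j$.

(Ω2) For each set of at most $rmN$ vertices, there is a tree on $\Omega$ in which the members containing any given one of these vertices form a subtree.

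Property (Ω1) follows from the definition of a cover. For (Ω2), take the tree on the induced hyperedges and choose one member of $\Omega$ for each. Attach every remaining member as a leaf to a chosen member whose induced hyperedge contains its own.

**• The ladder.** For $\omega\in\Omega$ and $y\in P'$, define the *site*
$$w_y(\omega)=\big(y,\ (\omega_j)_{j:\,y\notin B_j}\big).$$
Let $W$ be the set of sites. Put $\hat P=P\times W$ and $\pi(x,w_y(\omega))=(x,y)$. For $A\subseteq P$ and $A'\subseteq P'$, write
$$A\times_\omega A'=A\times\{w_y(\omega):y\in A'\}.$$

We use a coloring $\chi:\Omega\to\operatorname{supp}\mu_1$, chosen below. Let $\omega$ be uniform, and let $A'\sim\nu_1$, $B\sim\nu_2$ and $A_i\sim\mu_i$, all independent. Define the rungs, and one auxiliary distribution $\lambda_*$, as the laws of
$$\lambda_0:\ \chi(\omega)\times_\omega A',\qquad\lambda_*:\ \chi(\omega)\times_\omega B,\qquad\lambda_i:\ A_i\times_\omega B\quad(i\ge1).$$
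Property (a) is immediate.

**• Proof of (b).** Let $f\in\mathcal C$. Fixing $(\omega,B)$ and using (2) gives $f(\lambda_{i+1})\le f(\lambda_i)+\eta hh'$ for $i\ge1$. Fixing $\omega$ gives $f(\lambda_*)\le f(\lambda_0)+\eta'hh'$. Since $0\le f\le hh'$ on these sets, it remains to choose $\chi$ so that $\lambda_*$ and $\lambda_1$ are within $\theta$ in total variation.

Choose the colors independently from $\mu_1$. Given $B=B_j$, partition $\Omega$ into classes that agree outside coordinate $j$. The sites $w_y(\omega)$ with $y\in B_j$ are constant on each class. By (Ω1), the expected total variation distance between the empirical color distribution of a class and $\mu_1$ is at most
$$\tfrac12\sum_A\sqrt{\mu_1(A)/t}\le\theta.$$
Averaging over the classes and over $j$ shows that a suitable $\chi$ exists.

**• The function $\hat g$.** For $S\subseteq\hat P$ and $w\in W$, let $S_w=\{x:(x,w)\in S\}$. For $Y\subseteq\Omega\times P'$, let
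$$Y_\omega=\{y:(\omega,y)\in Y\},\qquad[Y]=\bigcup_\omega\chi(\omega)\times_\omega Y_\omega.$$
Define
$$\Delta(S,Y)=\sum_{w\in W}g\big((S\cup[Y])_w\big)-\sum_{\omega\in\Omega}g(\chi(\omega))\big(|Y_\omega|-g'(Y_\omega)\big)+\theta|Y|,$$
$$\hat g(S)=\min\Big\{hh',\ \min_{|Y|\le N}\Delta(S,Y)\Big\}.$$
The first sum places an independent copy of $g$ at each site. The second imposes the dependencies of $g'$ on the sets $\chi(\omega)$ at the sites of $\omega$. The next claim shows that a bounded number of these dependencies cannot collapse the rank.

**Claim A.3.** If $|Y|\le mN$, then for all $S\subseteq\hat P$, $\omega^0\in\Omega$ and $j\in[r]$,
$$\Delta(S,Y)\ge\theta|Y|+\sum_{y\in B_j}g\big(S_{w_y(\omega^0)}\big).$$

*Proof.* The sites $w_y(\omega)$ with $(\omega,y)\in Y$ involve at most $rmN$ vertices of the cover. Take the tree given by (Ω2) for these vertices, and root it at $\omega^0$. For each such site $w$, the members of $\Omega$ having $w$ as a site form a nonempty intersection of subtrees, hence a subtree. Let ${\rm top}(w)$ be its node closest to the root.

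Put $j(\omega^0)=j$. For $\omega\ne\omega^0$, let $j(\omega)$ be a coordinate in which $\omega$ differs from its parent. Call $(\omega,y)\in Y$ *charged* if $y\notin B_{j(\omega)}$. Since $g'(B_{j(\omega)})=h'$, the function $g'$ equals cardinality on all subsets of $B_{j(\omega)}$. Therefore
$$|Y_\omega|-g'(Y_\omega)\le|Y_\omega\setminus B_{j(\omega)}|.$$
The subtracted sum in $\Delta$ is thus at most the sum of $g(\chi(\omega))$ over the charged pairs.

Let $(\omega,y)$ be charged, and put $w=w_y(\omega)$. Then ${\rm top}(w)=\omega$. Indeed, either $\omega$ is the root, or $w$ records coordinate $j(\omega)$ and so is not a site of the parent. It follows that distinct charged pairs have distinct sites. It also follows that none of these sites is $w_y(\omega^0)$ with $y\in B_j$.

Finally, $(S\cup[Y])_w\supseteq\chi(\omega)$, so the term of $w$ in the first sum is at least $g(\chi(\omega))$. These terms pay for the subtracted sum. The terms of the sites $w_y(\omega^0)$ with $y\in B_j$ remain, and the claim follows. ∎

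**• The values in (c).** Let $S=A\times_\omega B_j$. Then $\Delta(S,\emptyset)=g(A)h'$, and by Claim A.3 no admissible $Y$ gives less. Hence $\hat g(S)=g(A)h'$.

Let $S=A\times_\omega A'$ with $A=\chi(\omega)$ and $A'\in\nu_1$. Take $Y=\{\omega\}\times A'$. Then $[Y]=S$ and $|Y|=h'\le N$, so
$$\hat g(S)\le\Delta(S,Y)=g(A)g'(A')+\theta h'.$$
Taking $Y=\emptyset$ also shows that $\hat g\le1$ on singletons.

**• The function $\hat g$ is $m$-linear.** Fix sets $S^1,\dots,S^m$. Let $Y^i$ minimize $\Delta(S^i,Y)$ subject to $|Y|\le N$. Put $I=\bigcup_iY^i$, so that $|I|\le mN$.

For each site $w$, choose a linear $g_w\ge g$ that is exact on the $m$ sets $(S^i\cup[Y^i])_w$. For each $\omega$, choose a linear $g'_\omega\ge g'$ that is exact on the $m$ sets $Y^i_\omega$. We may take $g'_\omega$ to be a rank function, because its cap lies between $g'$ and $g'_\omega$. Define
$$\tilde\Delta(S,Y)=\sum_wg_w\big((S\cup[Y])_w\big)-\sum_\omega g(\chi(\omega))\big(|Y_\omega|-g'_\omega(Y_\omega)\big)+\theta|Y|,$$
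$$\tilde g(S)=\min\Big\{hh',\ \min_{Y\subseteq I}\tilde\Delta(S,Y)\Big\}.$$

We have $\tilde\Delta\ge\Delta$, with equality at each $(S^i,Y^i)$. Let $Y\subseteq I$. If $|Y|\le N$, then $\Delta(S,Y)\ge\hat g(S)$ by definition. If $|Y|>N$, then Claim A.3 gives $\Delta(S,Y)\ge\theta N\ge hh'\ge\hat g(S)$. Hence $\tilde g\ge\hat g$ everywhere, with equality on $S^1,\dots,S^m$.

It remains to show that $\tilde g$ is linear. The first and third terms of $\tilde\Delta$ together form a linear function $a(S\cup Y)$ on $\hat P\sqcup I$. The coefficients $g(\chi(\omega))$ are nonnegative rationals. So Claim A.2, applied to each $g'_\omega$ restricted to $I_\omega$, gives a linear $b$ on $I$ with
$$\tilde\Delta(S,Y)=a(S\cup Y)+b(I\setminus Y)-b(I).$$
By Claim A.3, $\tilde\Delta(\emptyset,Y)\ge0$ for all $Y\subseteq I$, with equality at $Y=\emptyset$. Claim A.1 therefore shows that $S\mapsto\min_{Y\subseteq I}\tilde\Delta(S,Y)$ is linear. So is its truncation $\tilde g$.

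Thus $\hat g$ is $m$-linear. In particular it is a polymatroid, and hence a rank function. ∎
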